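# The Detection Boundary for Mean Changes in High-dimensional Data with Arbitrary Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a mean shift in $n$ independent $p$-dimensional observations must be to be detectable when every observation has its own unknown covariance matrix. Suppose that $m$ unidentified observations on each side of the change have covariance at most $I_p$, while the other covariances are arbitrary. For Gaussian errors, every $p$, and every $m$ above a polylogarithmic threshold, the minimax squared separation is, up to logarithmic factors,
$$\frac{\sqrt p}{m}+\max\Big\{\Big(\frac{n}{m^4}\Big)^{1/3},\ \frac{n}{m^4}\Big\}.$$
The first term is the rate for known covariances, so the price of not knowing them is additive and disappears in high dimensions. One polynomial-time test, free of tuning parameters, attains the rate. It controls size in finite samples under arbitrary symmetric errors and yields simultaneous intervals for multiple change points.

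## 1. Introduction

Ordered high-dimensional measurements, such as copy number profiles along a genome or returns on many assets, are rarely of uniform quality. Some are precise and others are dominated by noise, whose main directions may vary from one observation to the next. The theory of mean change detection has mostly been developed without this feature. For a constant covariance matrix, Wang et al. (2022) turned the two-sample U-statistic of Chen and Qin (2010) into a test for dense changes. Minimax rates are known from Liu, Gao and Samworth (2021) and Pilliat, Carpentier and Verzelen (2023).

Wu, Volgushev and Shao (2023) allowed errors $H(i/n)Z_i$, where $H$ is an unknown bounded diagonal matrix function and the $Z_i$ are i.i.d. with covariance $\Sigma$. They showed that a wild bootstrap gives the U-statistic test the correct asymptotic size, with nontrivial power against shifts $\Delta$ satisfying $\|\Delta\|^2\asymp\|\Sigma\|_F/n$. This leaves open which changes *can* be detected. Their statistic weights all observations equally, so its boundary grows with the variance of the noisy ones. A statistician who knew $H$ would discard those observations. We ask how much must be lost by not knowing $H$.

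Consider the model
$$X_i=\mu_i+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n,$$
with independent errors. Call $k$ a change point if $\mu_k\ne\mu_{k+1}$. We test
$$H_0:\mu_1=\dots=\mu_n\qquad\text{against}\qquad H_1:\text{there are change points }k_1<\dots<k_s.$$
Put
$$\varphi(m,d)=\max\{\kappa,\kappa^{1/3}\},\qquad \kappa=\sqrt d/m^2 .$$
Suppose that $m$ observations on each side of a change have covariance at most $I_p$. Our main result is that, up to logarithmic factors, the detection boundary is
$$\|\Delta\|^2\asymp \sqrt p/m+\varphi(m,n)^2. \tag{1}$$
The lower bound holds with Gaussian errors and diagonal $H$. The upper bound allows arbitrary covariance matrices, with no smoothness in time, and many non-Gaussian laws.

The closest earlier results concern estimation of a common mean under unknown variances (Chierichetti et al., 2014; Pensia, Jog and Loh, 2022; Devroye et al., 2023). Liang and Yuan (2020) introduced the formulation with $m$ good observations and proved a lower bound. Compton and Valiant (2024) showed that $\varphi$ is the univariate estimation rate; see also Han, Shetty and Shkrob (2026) and, for regression, Compton and Schramm (2026). For Gaussian vectors and $m$ larger than $p$, Diakonikolas et al. (2025) obtained the optimal squared error $p/m+\varphi^2$, again up to logarithms. Comparing two such estimates guarantees detection only at $p/m+\varphi^2$, which can exceed (1) by a factor $\sqrt p$. Maleki et al. (2026) discuss adaptation to unknown covariance profiles as an open direction. To our knowledge, the testing rate was not known.

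Testing is easier than estimation because the errors of two independent estimates are usually almost orthogonal. With arbitrary covariances this fails, even after observations of large norm are removed, because the remaining errors may share a few directions. Our main new device restores orthogonality. Subsamples are retired one at a time, the most accurate first, and each retired subsample filters all those that remain.

Section 2 constructs the test and Section 3 states its properties. Section 4 treats change-point estimation and Section 5 concludes. The proofs are in the appendix.

## 2. Test statistics and sign calibration

Let $n\ge2$, fix a level $\alpha\in(0,1/2]$, and put
$$L=\log(n/\alpha)+\log\log(3p),\qquad Q=\lceil2\log_2(np)\rceil .$$
Let $K$ be the smallest integer $K\ge3$ with
$$n^5(Q+1)^3K2^{3-K}\le\alpha. \tag{2}$$
Then $K\asymp L$. Give each index an independent label, uniform on $\{0,\pm1,\dots,\pm K\}$. Ties below are broken in a fixed order.

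### 2.1 Single change point testing

Fix a triple $0\le a<k<b\le n$, with *sides* $I_-=(a,k]$ and $I_+=(k,b]$. Also fix positive numbers $\delta,r_-,r_+$, which Section 2.2 will eliminate. For each side and each $l\in\{1,\dots,K\}$ we form a *batch*. Its main part $A$ consists of the indices on that side with label $l$, and its auxiliary part $A'$ of those with label $-l$. The triple is skipped if some part is empty.

We need a univariate location estimate. For finite measures on $\mathbb R$, let
$$\operatorname{dist}(\nu,F)=\sup_{J\text{ interval}}\big|\sqrt{\nu(J)}-\sqrt{F(J)}\big|.$$
Let $\nu$ place masses $w_i>0$ at points $y_i$, and let $\nu^\theta$ be its reflection about $\theta$. Minimize $\operatorname{dist}(\nu,\nu^\theta)$ over $\theta\in[\min y_i,\max y_i]$, and let $\operatorname{loc}(\nu)$ be the average of the infimum and supremum of the minimizers. This is a weighted form of the interval symmetry estimator of Compton and Valiant (2025). It is affine equivariant. It is computable in polynomial time, since the objective changes only at the points $(y_i+y_j)/2$.

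For $u\in\mathbb R^p$, let $\ell_w(u)$ be this estimate for $(u^TX_i)_{i\in A}$ with weights $w_i$. Let $\ell'(u)$ be the estimate for $(u^TX_i)_{i\in A'}$ with unit weights.

**Step 1: centers.** For a batch and a radius $R$ we compute a center $c(R)$. This step adapts the tournament, soft rejection and spectral splitting of Diakonikolas et al. (2025).

Let $u_{ij}=(X_i-X_j)/\|X_i-X_j\|$, with $0/0=0$. Let $c_0$ be the observation $X_i$, $i\in A$, that minimizes
$$\psi(i)=\max_{j\in A}|u_{ij}^TX_i-\ell'(u_{ij})|.$$
Define probabilities $q_i(c)\propto e^{-\|X_i-c\|/R}$ on $A$, and put $M(c)=\sum_iq_i(c)X_i$. Let $v_1,v_2,\dots$ be orthonormal eigenvectors of
$$\sum_{i\in A}q_i(c_0)(X_i-c_0)(X_i-c_0)^T \tag{3}$$
for the eigenvalues above $R^2/100$, chosen as a fixed measurable function of this matrix. Let $\Pi$ project onto their orthogonal complement. Iterate
$$c_{t+1}=\Pi M(c_t)+\sum_j\ell'(v_j)v_j$$
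$\lceil\log_2n\rceil$ times and call the result $c(R)$.

**Step 2: mutual filtering.** Initially all $2K$ batches are active. Each holds a list of matrix–vector pairs $(G,z)$, initially empty. Let $\mathcal N$ be the set of powers of two in $[1,2n]$. A batch on side $\pm$ uses $r=r_\pm$ and, for $N\in\mathcal N$ and $i\in A$, sets
$$R_N=r+\delta\sqrt N,\qquad w_i(N)=\exp\Big\{-\frac{\|X_i-c(R_N)\|}{R_N}-\max_{(G,z)}\frac{\|GX_i-z\|}{\delta^2\sqrt N}\Big\}.$$
The maximum is over its list and is zero if the list is empty.

The *current size* of the batch is the largest $N\in\mathcal N$ with $\sum_iw_i(N)\ge N$. If an active batch has no such $N$, the run is abandoned without rejection. At the current size write
$$w_i=w_i(N),\qquad W=\sum_iw_i,\qquad e=\delta+r/\sqrt N .$$
Each of $2K$ rounds proceeds as follows.

1. Retire the active batch with the smallest $e$. Its outputs are $\hat\mu=\sum_iw_iX_i/W$ and the matrix $G$ with rows $g_i^T=\sqrt{w_i}(X_i-\hat\mu)^T/W$.
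2. Every remaining batch computes $z=(\ell_w(g_i))_i$ from its own data and current weights. It then appends $(G,z)$ to its list and updates its size and weights.

**Step 3: signs.** Let $D_l=\hat\mu_{+,l}-\hat\mu_{-,l}$. Put $U_1=D_1$ and $U_j=D_1-D_j$ for $2\le j\le K$. The run *rejects* if, for some $j$, the numbers
$$U_j^TD_l,\qquad l\notin\{1,j\},$$
are all positive or all negative.

The calibration combines two known ideas. Even, translation invariant weights preserve symmetry (Kackar and Harville, 1981). Agreement in sign across subsamples gives a distribution-free bound, as in Kuchibhotla, Balakrishnan and Wasserman (2024).

### 2.2 Multiple change points testing

Run Steps 1–3 for every triple and all parameters
$$\delta=2^{-j_0}\|X_i-X_{i'}\|,\qquad r_\pm=2^{j_\pm}\delta,\qquad j_0,j_-,j_+\in\{0,\dots,Q\},$$
where $i,i'$ have label $0$ and $X_i\ne X_{i'}$. If some run for $(a,k,b)$ rejects, call the triple and the interval $\{a+1,\dots,b-1\}$ *significant*. The test rejects $H_0$ if some triple is significant.

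The only inputs are the data and $\alpha$. The number of arithmetic operations, exponentials and eigendecompositions is polynomial in $n$ and $p$.

## 3. Theoretical results

All results are nonasymptotic.

**Assumption 3.1.** The $\varepsilon_i$ are independent, and $\varepsilon_i$ and $-\varepsilon_i$ have the same law.

**Assumption 3.2.** The $\varepsilon_i$ are independent, and the law of each is a mixture of symmetric log-concave laws, possibly degenerate.

Assumption 3.2 implies Assumption 3.1 and is needed only for power. It covers $\varepsilon_i=H_iZ_i$ for arbitrary matrices $H_i$ when $Z_i$ is Gaussian, is multivariate $t$, or has independent symmetric unimodal coordinates. Neither assumption requires moments, and $\mu_i$ is understood as the center of symmetry.

**Theorem 3.1.** *Under Assumption 3.1, for any $\mu_1,\dots,\mu_n$, with probability at least $1-\alpha$ every significant interval contains a change point. In particular, the test has size at most $\alpha$.*

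For a set $S$ of indices whose errors have finite covariance, let
$$\Gamma_S=\frac1{|S|}\sum_{i\in S}\operatorname{Cov}(\varepsilon_i),\qquad\sigma_S^2=\|\Gamma_S\|_{\rm op},\qquad\tau_S^2=\operatorname{tr}\Gamma_S.$$
Let $C_0$ be a sufficiently large absolute constant. For an interval $I$, define
$$\mathcal R(I)=\min_{S\subset I,\ |S|\ge C_0L^2}\Big\{\frac{\sigma_S\tau_S}{|S|}+\sigma_S^2\,\varphi(|S|,|I|)^2\Big\},$$
with $\min\emptyset=\infty$.

**Theorem 3.2.** *Let Assumption 3.2 hold. Suppose that the mean equals $\mu_-$ on $I_-=(a,k]$ and $\mu_+$ on $I_+=(k,b]$, and let $\Delta=\mu_+-\mu_-$. If*
$$\|\Delta\|^2>C_0L^{12}\{\mathcal R(I_-)+\mathcal R(I_+)\}, \tag{4}$$
*then $(a,k,b)$ is significant with probability at least $1-\alpha/n$.*

Thus the test adapts to the best subset on each side, however noisy the other observations are. The first term of $\mathcal R$ corresponds to the U-statistic rate $\|\Gamma_S\|_F/|S|$ on that subset. We always have $\|\Gamma_S\|_F\le\sigma_S\tau_S$. The two have the same order if $\Gamma_S$ has bounded condition number, or if one eigenvalue carries a fixed share of the trace. This includes the autoregressive and compound symmetric matrices simulated by Wu, Volgushev and Shao (2023), whose theory excludes the latter.

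For the minimax statement, let $\mathcal P$ consist of the laws of
$$X_i=\mu+\Delta\mathbf 1\{i>k\}+H_iZ_i,\qquad Z_i\overset{\rm iid}\sim N(0,I_p),$$
for which at least $m$ indices $i\le k$, and at least $m$ indices $i>k$, satisfy $\|H_i\|_{\rm op}\le1$. Let $\rho^*$ be the infimum of those $\rho$ for which some test of $\Delta=0$ against $\|\Delta\|\ge\rho$ has worst-case error probabilities over $\mathcal P$ summing to at most $1/4$.

**Theorem 3.3.** *Take $\alpha=1/8$. There are absolute constants $c,C>0$ such that, for all $p\ge1$ and $C_0L^2\le m\le\min(k,n-k)$,*
$$c\Big\{\frac{\sqrt p}m+\varphi(m,n)^2\Big\}\le(\rho^*)^2\le CL^{12}\Big\{\frac{\sqrt p}m+\varphi(m,n)^2\Big\}.$$
*The upper bound is attained by the test of Section 2, which knows neither $k$ nor $m$. The lower bound holds even if the $H_i$ are diagonal.*

With known $H_i$ and $k$, the rate is $\sqrt p/m$. The lower bound is the first part of Section A.5. The upper bound follows from Chebyshev's inequality for the squared distance between the averages of the good observations. Up to logarithms, unknown heteroscedasticity therefore costs nothing exactly when
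$$p\gtrsim\max\{(n/m)^{2/3},\ n^2/m^6\}.$$
For example, if only $\sqrt n$ observations are good, the cost vanishes once $p\ge n^{1/3}$.

## 4. Change-point estimation

We use the shortest-first rule of narrowest significance pursuit (Fryzlewicz, 2024a), whose sign-based version handles univariate heterogeneous data (Fryzlewicz, 2024b). Report a shortest significant interval, delete all significant intervals that meet it, and repeat until none remains. Let $\hat s$ be the number of reported intervals.

Put $k_0=0$ and $k_{s+1}=n$. Call $k_j$ *detectable at scale $d_j$* if $3d_j\le\min(k_j-k_{j-1},k_{j+1}-k_j)$ and the triple $(k_j-d_j,k_j,k_j+d_j)$ satisfies (4).

**Theorem 4.1.** *Under Assumption 3.2, the following hold together with probability at least $1-2\alpha$.*

1. *Every reported interval contains a change point, so $\hat s\le s$.*
2. *If $k_j$ is detectable at scale $d_j$, it is the only change point in some reported interval with fewer than $2d_j$ elements.*

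*In particular, $\hat s=s$ on this event if all change points are detectable.*

The number of changes may grow with $n$. Suppose, for instance, that a fixed fraction of the observations in the windows adjacent to $k_j$ have covariance at most $\sigma^2I_p$. For a jump $\Delta_j$, one may then take $d_j$ of order $L^2+L^{12}\sigma^2\sqrt p/\|\Delta_j\|^2$, provided the spacing permits it.

## 5. Conclusion

Under arbitrary unknown heteroscedasticity, the detection boundary for dense mean changes is, up to logarithms, the known-covariance rate plus a univariate price. A single test attains it and has finite-sample size control.

The procedure is a theoretical construction. We have not optimized the exponent $12$ or the running time, and we make no claim about performance at practical sample sizes. The exact logarithmic factors remain open. So does the question of whether $\sigma_S\tau_S$ can be replaced by $\|\Gamma_S\|_F$ for all spectra, which does not affect Theorem 3.3. Serial dependence is not covered.

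## Appendix

Below, $C$ and $c$ denote positive absolute constants that may change between occurrences and do not depend on $C_0$ or $C_1$. Put $\lambda=\sqrt{10L}$. The function $\varphi(m,N)$ decreases in $m$ and increases in $N$. Moreover,
$$\varphi(m/x,yN)\le x^2y\,\varphi(m,N)\quad(x,y\ge1),\qquad m^{-1/2}\le\varphi(m,N)\le\sqrt N/m\quad(1\le m\le N). \tag{5}$$

### A.1 Proof of Theorem 3.1

Suppose that the mean is constant on each side of a triple. For a batch $B$ with mean $\mu$, write $\zeta_B=\hat\mu_B-\mu$, and set all $\zeta_B=0$ if the run is abandoned. Let $\eta_l=\zeta_{+,l}-\zeta_{-,l}$.

**Lemma A.1.** *Under Assumption 3.1, for fixed labels and parameters, the law of $(\eta_1,\dots,\eta_K)$ is invariant under changing the sign of any $\eta_l$.*

*Proof.* Replace $\varepsilon_i$ by $-\varepsilon_i$ throughout one batch. By equivariance, $\ell'(u)-u^T\mu$ is odd in $u$ and odd in the errors of the batch. The same holds for $\ell_w$ with fixed weights. Hence $\psi$ and the matrix (3) are unchanged, and every $c_t-\mu$ of this batch changes sign.

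By induction over the rounds, every $G$ and every vector $GX_i-z$, in every batch, is unchanged up to sign. So the weights, the order of retirement and the event of abandonment are unchanged. The error $\zeta_B$ of the reflected batch changes sign, and the others stay fixed. Now reflect both batches with index $l$, which preserves the law of the data. ∎

Condition on the labels and on the observations with label $0$. This fixes the parameter grid. If $\{a+1,\dots,b-1\}$ contains no change point, then $D_l=\eta_l$. For each $j$, Lemma A.1 bounds by $2^{3-K}$ the probability that the numbers in Step 3, of which there are at least $K-2$, share a strict sign. There are at most $n^3$ triples and $n^2(Q+1)^3$ parameter values. A union bound and (2) finish the proof. ∎

### A.2 Univariate lemmas

Call a finite measure on $\mathbb R$ *symmetric unimodal* if it is the sum of an atom at zero and an even density that is nonincreasing on $(0,\infty)$. The next proof follows the dichotomy between median and mode in Compton and Valiant (2024).

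**Lemma A.2.** *Let $F=F_1+F_2$, where $F_1$ and $F_2$ are symmetric unimodal. Suppose that $F_1(\mathbb R)\ge m$, $\int y^2\,dF_1\le mv^2$ with $v>0$, and $F(\mathbb R)\le N$. If $\operatorname{dist}(\nu,F)\le\Lambda$, where $\Lambda\ge1$ and $m>64\Lambda^2$, then*
$$|\operatorname{loc}(\nu)|\le C\Lambda^3v\,\varphi(m,N).$$

*Proof.* We have $\operatorname{dist}(\nu,\nu^0)\le2\Lambda$. Outside the range of the data, the objective takes its largest possible value $\sqrt{\nu(\mathbb R)}$. Therefore every minimizer $t$ has $\operatorname{dist}(\nu,\nu^t)\le2\Lambda$, and so $\operatorname{dist}(F,F^t)\le4\Lambda$. It suffices to bound $t$, and by symmetry we may assume $t>0$. For every interval $J$, with $J^*=2t-J$,
$$F(J)-F(J^*)\le\min\big\{8\Lambda\sqrt N,\ 8\Lambda\sqrt{F(J^*)}+16\Lambda^2\big\}. \tag{6}$$
Taking $J=(-\infty,t]$ gives $F[-t,t]\le8\Lambda\sqrt N$. Hence the density of $F$ is at most $4\Lambda\sqrt N/t$ beyond $t$.

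Now put $h=\sqrt8v$, $x=t/h$ and $J=[-h,h\wedge t]$. Then $J^*\subset[t,\infty)$ has length at most $2h$, so $F(J^*)\le8\Lambda\sqrt N/x$. Also $F_2(J)\ge F_2(J^*)$, because $|y|\le2t-y$ for $y\le t$.

The moment bound gives $F_1\{|y|>h\}\le m/8$. With monotonicity, it also bounds the density of $F_1$ beyond $h$ by $3m/(16h)$. If $x\le1$, it follows that
$$F_1(J)-F_1(J^*)=F_1[-t,t]-F_1[h,h+2t]\ge\tfrac78mx-\tfrac38mx=\tfrac12mx .$$
If $x>1$, the difference is at least $m/2$. Thus (6) yields
$$\tfrac12m(x\wedge1)\le8\Lambda\big(8\Lambda\sqrt N/x\big)^{1/2}+16\Lambda^2 .$$
So either $x\wedge1\le64\Lambda^2/m<1$, or $\min(x,x^3)\le2^{13}\Lambda^3\sqrt N/m^2$. In both cases $x\le C\Lambda^3\varphi(m,N)$, using (5) in the first. ∎

**Lemma A.3.** *Let $(Y_i,\omega_i)$ be at most $n$ independent pairs with $\omega_i\in[0,1]$. Let $\nu$ place mass $\omega_i$ at $Y_i$, and let $F=E\nu$. Then $\operatorname{dist}(\nu,F)\le C\lambda$ with probability at least $1-Cn^2e^{-\lambda^2}$.*

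*Proof.* Cut the line at quantiles of $F$ into at most $2n+1$ cells, each a singleton or an open interval of $F$-mass at most one. Let $J$ be a union of consecutive cells. Since $\operatorname{Var}\nu(J)\le F(J)$, Bernstein's inequality gives $|\nu(J)-F(J)|\le\lambda\sqrt{2F(J)}+\lambda^2$ with probability at least $1-2e^{-\lambda^2}$. This implies $|\sqrt{\nu(J)}-\sqrt{F(J)}|\le C\lambda$. There are at most $Cn^2$ such unions, and every interval lies between two of them whose $F$-masses differ by at most two. ∎

We also use three facts.

**(F1)** Log-concavity of a measure is preserved by linear maps and by multiplication by a log-concave function (Prékopa, 1973; Borell, 1975). Hence, under Assumption 3.2, the measure $J\mapsto E[g(\varepsilon_i)\mathbf 1\{u^T\varepsilon_i\in J\}]$ is symmetric unimodal for every even log-concave $g:\mathbb R^p\to(0,1]$.

**(F2)** For fixed Euclidean vectors $x_i$ and independent fair signs $\xi_i$, we have $P\{\|\sum\xi_ix_i\|^2>2\lambda^2\sum\|x_i\|^2\}\le2e^{-\lambda^2}$ (Pinelis, 1994, Theorem 3.5).

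**(F3)** If $y_i\ge0$ and $0\le w_i\le e^{-y_i}$ for at most $n$ indices, and $\sum w_i\ge1$, then $\sum w_iy_i^2\le CL^2\sum w_i$. Indeed, each term with $y_i>2L$ is at most $Ce^{-y_i/2}\le C/n$.

### A.3 Near-orthogonality of the errors

**Proposition A.1.** *There are absolute constants $C_1,C_2\ge1$ with the following property. Fix the labels, a triple and $(\delta,r_-,r_+)$, and let Assumption 3.2 hold. Suppose that each side, of length $d$, has a constant mean $\mu$ and positive numbers $m,\sigma,\tau$, all of which may depend on the side, such that:*

*(a) each of its $2K$ parts contains $m$ indices, called good, whose average covariance has operator norm at most $\sigma^2$ and trace at most $\tau^2$;*

*(b) with $f=\varphi(m,d)$,*
$$m\ge C_1L,\qquad\delta^2\ge C_1\big(L^{5/2}\sigma\tau/m+L^5\sigma^2f^2\big),\qquad24\tau+\delta\le r\le48\tau+2\delta .$$

*Then, with probability at least $1-Cn^6e^{-\lambda^2}$, the run is completed and $|\zeta_B^T\zeta_{B'}|\le C_2L^2\delta^2$ for all batches $B\ne B'$.*

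The proof has four parts. Throughout, $C_1$ is taken sufficiently large.

#### A.3.1 A good event

Fix a batch $B$ and run Step 2 *without* it, until that run ends or is abandoned. Let $G_1,G_2,\dots$ be the matrices produced, in order. Let $\mathcal U_B$ consist of their rows, the estimation errors $\hat\mu-\mu$ of the batches retired in this run, and all $\varepsilon_j$ belonging to other batches.

These objects are independent of the data in $B$. An active batch has no influence on the others. So, as long as $B$ is active, the actual run retires the same batches with the same outputs.

For $i\in A$, $N\in\mathcal N$ and each available $t\ge0$, define the ideal weights
$$\omega_i(t,N)=\exp\Big\{-\frac{\|\varepsilon_i\|}{R_N}-\max_{j\le t}\frac{\|G_j\varepsilon_i\|}{\delta^2\sqrt N}\Big\}.$$
Given the data outside $B$, these are even log-concave functions of $\varepsilon_i$. Let $\nu_{t,N,u}$ place mass $\omega_i(t,N)$ at $u^T\varepsilon_i$, and let $F_{t,N,u}$ be its conditional expectation. Consider the following events, for all $t$, $N$ and $u\in\mathcal U_B$.

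- **(E1)** Some $i\in A$ has $\|\varepsilon_i\|\le2\tau$.
- **(E2)** $|\ell'(v)-v^T\mu|\le\beta:=C\lambda^3\sigma f$ for every $v=u_{ij}$, and for every eigenvector $v$ that Step 1 would select from any starting point $X_i$, $i\in A$, and any radius $R_N$.
- **(E3)** $\operatorname{dist}(\nu_{t,N,u},F_{t,N,u})\le C\lambda$.
- **(E4)** $\|\sum_i\omega_ix_i\|^2\le2\lambda^2\sum_i\omega_i^2\|x_i\|^2$, both for $x_i=\varepsilon_i$ and for $x_i=u^T\varepsilon_i$.

By Markov's inequality and the arithmetic–geometric mean inequality, (E1) fails with probability at most $4^{-m}$. The at most $Cn^3$ directions in (E2) depend only on the main part, so Lemmas A.2 and A.3 and (F1) apply to the auxiliary part. Lemma A.3 gives (E3). Symmetry and (F2) give (E4).

Since $2K\le n$, $|\mathcal N|\le n$ and $|\mathcal U_B|\le3n$, these events hold for all batches with probability at least $1-Cn^6e^{-\lambda^2}$. The rest of the proof is deterministic on this event.

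#### A.3.2 Accuracy of the centers

Let $R=R_N$ and $V=\sum_{i\in A}e^{-\|\varepsilon_i\|/R}$. We claim that
$$\|c(R)-\mu\|\le\min\big\{R/4,\ C\lambda R/\sqrt V+\delta\big\}. \tag{7}$$

Jensen's inequality gives $EV\ge me^{-1/24}$, so $V\ge m/4$ by (E3) with $t=0$. By (E4) and $y^2e^{-y}\le1$,
$$\|M(\mu)-\mu\|\le\sqrt2\lambda R/\sqrt V.$$
By (F3), the matrix (3) has trace at most $CL^2R^2$, so there are at most $CL^2$ vectors $v_j$. Condition (b) gives $L\beta\le C\delta/\sqrt{C_1}$.

Let $i^*$ be the index in (E1), and write $c_0=X_{\hat\imath}$. Then $\psi(i^*)\le2\tau+\beta$. Projecting on $u_{\hat\imath i^*}=-u_{i^*\hat\imath}$ gives
$$\|X_{\hat\imath}-X_{i^*}\|\le\psi(\hat\imath)+\psi(i^*)\le2\psi(i^*).$$
Hence $\|c_0-\mu\|\le6\tau+2\beta\le R/4$.

For any $x,x'$ we have $q_i(x)/q_i(x')\le e^{2\|x-x'\|/R}$. Let $\|x-\mu\|\le R/4$, and let $v=\Pi v$ be a unit vector. By Cauchy–Schwarz and the definition of $\Pi$,
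$$\begin{aligned}|v^T\{M(x)-M(\mu)\}|&=\Big|\sum_i\{q_i(x)-q_i(\mu)\}\,v^T(X_i-c_0)\Big|\\&\le\big(e^{2\|x-\mu\|/R}-1\big)\,e^{1/2}\,\frac R{10}\le\tfrac12\|x-\mu\|.\end{aligned}$$
Consequently, whenever $\|c_t-\mu\|\le R/4$,
$$\|c_{t+1}-\mu\|\le\tfrac12\|c_t-\mu\|+\sqrt2\lambda R/\sqrt V+CL\beta .$$
The second term is at most $R/16$ and the third is at most $\delta/16\le R/16$. All iterates therefore stay within $R/4$ of $\mu$. Summing the recursion over $\lceil\log_2n\rceil$ steps and using $V\le n$ proves (7).

#### A.3.3 Induction over the rounds

We show that every pair $(G,z)$ held by an active batch satisfies, with that batch's parameters,
$$\|z-G\mu\|\le\delta^2,\qquad\sigma^2\|G\|_F^2\le\frac{\delta^4m}{256K}. \tag{8}$$
This is vacuous initially. Assume it after $t$ rounds, fix an active batch $B$, and write $\omega_i(N)=\omega_i(t,N)$. By (7) and (8), for every $N\in\mathcal N$,
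$$\Big|\log\frac{w_i(N)}{\omega_i(N)}\Big|\le\frac{\|c(R_N)-\mu\|}{R_N}+\frac1{\sqrt N}\le\frac54 . \tag{9}$$

*Good observations keep their weight.* For $N\ge m/32$, Jensen's inequality and (8) give
$$\frac1m\sum_{i\text{ good}}E\omega_i(N)\ge\exp\Big\{-\frac\tau{R_N}-\frac{(\sum_{j\le t}\sigma^2\|G_j\|_F^2)^{1/2}}{\delta^2\sqrt N}\Big\}\ge e^{-1/24-1/2}\ge\frac12 . \tag{10}$$
Here the expectation is conditional on the data outside $B$. By (E3), $\sum_i\omega_i(N)\ge m/4$, and then $\sum_iw_i(N)\ge m/16$ by (9). The power of two in $(m/32,m/16]$ therefore qualifies. Thus the current size exists and satisfies $m/32<N\le d$. From now on $N$ is the current size.

*The weights are close to ideal.* Since $2N\in\mathcal N$ does not qualify,
$$\sum_i\omega_i(N)\le\sum_i\omega_i(2N)\le2e^{5/4}N.$$
With (9) and (E3), this shows that $W$ and $\sum_i\omega_i$ are of order $N$, and that $F_{t,N,u}(\mathbb R)\le CN$. In (7) we now have $V\ge\sum_i\omega_i\ge cN$ and $\delta/R_N\le N^{-1/2}$. So (9) improves to
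$$|w_i-\omega_i|\le C\lambda N^{-1/2}\min(w_i,\omega_i). \tag{11}$$

*Projections are estimated accurately.* Let $u\in\mathcal U_B$. By (11) and (E3), the measure with masses $w_i$ at $u^T\varepsilon_i$ is within $C\lambda$ of $F_{t,N,u}$. Split $F_{t,N,u}$ into the contribution of the good indices and the rest. Both are symmetric unimodal by (F1). The first has mass at least $m/2$ by (10), and second moment at most $m\sigma^2\|u\|^2$. Lemma A.2 and (5) give
$$|\ell_w(u)-u^T\mu|\le C\lambda^3\sigma\varphi(m,N)\|u\|. \tag{12}$$
Also, (5) gives $cm^{-1/2}\le\varphi(m,N)\le\min\{f,C\sqrt N/m\}$. Therefore
$$\varphi(m,N)\,e\le f\delta+Cr/m\le C(f\delta+\tau/m). \tag{13}$$
This cancellation is the central point: a small $N$ increases $e$, but it improves the univariate estimates by a compensating factor.

*The next round.* The above applies to every active batch, so the run is not abandoned. Let $B'$ be retired next. A weighted mean minimizes the weighted sum of squares. Hence (F3), applied within $B'$, gives
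$$\|G_{B'}\|_F^2\le W^{-2}\sum_iw_i\|X_i-c(R_N)\|^2\le CL^2e_{B'}^2 .$$
If $B$ remains active, then $e_{B'}\le e_B$ by the retirement rule, and the rows of $G_{B'}$ belong to $\mathcal U_B$. With the parameters of $B$, (13) and (b) yield
$$\lambda^3\sigma\varphi(m,N)\|G_{B'}\|_F\le CL^{5/2}\sigma(f\delta+\tau/m)\le C\delta^2/\sqrt{C_1}.$$
Applying (12) to each row gives the first part of (8) for the new pair. The second part follows from the same display, since $\varphi(m,N)\ge cm^{-1/2}$ and $K\le C\lambda^2$. This completes the induction.

#### A.3.4 Inner products

Consider a batch $B$ at its retirement, and let $u\in\mathcal U_B$. Write
$$Wu^T\zeta_B=\sum_i\omega_iu^T\varepsilon_i+\sum_i(w_i-\omega_i)u^T\varepsilon_i .$$
Bound the first sum by (E4), and the second by (11) and Cauchy–Schwarz. This gives
$$(u^T\zeta_B)^2\le C\lambda^2W^{-2}\sum_iw_i(u^T\varepsilon_i)^2. \tag{14}$$
The sum on the right equals $W^2\|G_Bu\|^2+W(u^T\zeta_B)^2$. Since $W\ge C_1L/32$, the last term can be absorbed on the left, and
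$$|u^T\zeta_B|\le C\lambda\|G_Bu\|. \tag{15}$$

Now let $B'$ retire before $B$. Then $\zeta_{B'}\in\mathcal U_B$, and each $\varepsilon_i$ from $B$ lies in $\mathcal U_{B'}$. Apply (14) to $B$, and then (15) to $B'$:
$$(\zeta_{B'}^T\zeta_B)^2\le C\lambda^4W^{-2}\sum_iw_i\|G_{B'}\varepsilon_i\|^2 .$$
By (9) and (F3) with $y_i=\|G_{B'}\varepsilon_i\|/(\delta^2\sqrt N)$, the sum is at most $CL^2\delta^4NW$. Since $N\le W$, the right side is at most $CL^4\delta^4$. This proves Proposition A.1. ∎

### A.4 Proof of Theorem 3.2

*Labels.* On each side choose a set $S$ attaining $\mathcal R$, and put
$$m=\lceil|S|/(5K)\rceil,\qquad\sigma^2=5K\sigma_S^2,\qquad\tau^2=5K\tau_S^2 .$$
If $\Gamma_S=0$, first replace $\sigma_S$ and $\tau_S$ by a common positive number small enough to preserve (4).

By the Chernoff bound, each label receives at least $m$ members of $S$, except with probability $(2K+1)\exp\{-|S|/(16K+8)\}$. Any $m$ members have average covariance at most $5K\Gamma_S$, so condition (a) holds. For large $C_0$ we have $m\ge C_1L$. By (5),
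$$L^{5/2}\sigma\tau/m+L^5\sigma^2f^2\le CL^{10}\,\mathcal R(I_\pm). \tag{16}$$

*Parameters.* Let $\rho=\|\Delta\|$ and $\delta_*=\rho/(6\sqrt{C_2}L)$. For large $C_0$, (4) and (16) show that every $\delta\in[\delta_*/2,\delta_*]$ satisfies the middle inequality in (b). Since $\tau\le\sqrt p\,\sigma$ and $f\ge n^{-1/2}$, it also follows that $\tau\le\delta\sqrt{np/C_1}$.

On side $\pm$, some index with label $0$ satisfies $\|\varepsilon_i\|\le2\tau_\pm$ and $\pm\Delta^T\varepsilon_i\ge0$, except with probability $(5/8)^m$. This follows from symmetry and the argument for (E1). The distance between these two observations lies in $[\rho,\rho+2\tau_-+2\tau_+]$. Since $n\ge C_0L^2$, this range is contained in $[\delta_*,(np)^2\delta_*]$.

The grid therefore contains some $\delta\in[\delta_*/2,\delta_*]$. It also contains radii satisfying (b), because $48\tau+2\delta\le(np)^2\delta$. Condition on the labels and the observations with label $0$, and consider this run.

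*Rejection.* Put $h=4C_2L^2\delta^2\le\rho^2/9$ and $t_l=\Delta^T\eta_l$. On the event of Proposition A.1,
$$D_l=\Delta+\eta_l,\qquad|\eta_j^T\eta_l|\le h\quad(j\ne l).$$
By Lemma A.1, some $t_l$ is nonnegative, except with probability $2^{-K}$. There are two cases.

If $|t_1-t_j|>2h$ for some $j$, then
$$U_j^TD_l=t_1-t_j+(\eta_1-\eta_j)^T\eta_l$$
has the sign of $t_1-t_j$ for all $l\notin\{1,j\}$, and the run rejects.

Otherwise $t_1\ge-2h$ and every $t_l\ge-4h$. For all $l\ne1$,
$$U_1^TD_l=\rho^2+t_1+t_l+\eta_1^T\eta_l\ge\rho^2-7h>0,$$
and again the run rejects.

The total failure probability is at most $Cn^6e^{-10L}+2^{-K}$. This is at most $\alpha/n$, because $n\ge C_0$. ∎

### A.5 Proof of Theorem 3.3

For the upper bound, apply Theorems 3.1 and 3.2 to the triple $(0,k,n)$, with $|S|=m$, $\sigma_S\le1$ and $\tau_S\le\sqrt p$.

For the lower bound, assume by symmetry that $d=n-k\ge n/2$. Let the first $k$ observations be $N(0,I_p)$ under both hypotheses. It suffices to obtain the two terms separately.

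*The term $\sqrt p/m$.* This is the standard mixture argument (Ingster and Suslina, 2003). On the right side, take $H_i=I_p$ for $m$ indices and $H_i=\sqrt nI_p$ for the rest. The precision-weighted mean is sufficient and has law $N(\Delta,I_p/m')$ with $m'\le m+1$. Draw $\Delta$ uniformly from $\{\pm\rho/\sqrt p\}^p$. The chi-squared divergence from the null satisfies
$$1+\chi^2=\cosh(m'\rho^2/p)^p\le\exp\{m'^2\rho^4/(2p)\}.$$
For $\rho^2=c\sqrt p/m$ with $c$ small, the two error probabilities sum to at least $1/2$.

*The term $\varphi^2$.* Put $f=\varphi(m,d)\ge\varphi(m,n)/2$. If $m>d/4$, then $f^2\le4/m$ and the first term suffices. Otherwise we randomize the variances, as in Liang and Yuan (2020).

Let $\pi=2m/d\le1/2$. On the right side take $H_i=\operatorname{diag}(h_i,1,\dots,1)$, where independently $h_i=1$ with probability $\pi$ and $h_i=v$ otherwise. For $\Delta=(t,0,\dots,0)^T$, only the first coordinates are informative. They are i.i.d. with law
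$$P_t=\pi N(t,1)+(1-\pi)N(t,v^2).$$

Let $v\ge\max(2,t)$ and $\tilde P=\pi N(t,1)+(1-\pi)N(0,v^2)$. Write $\mathsf H$ for the $L^2$ distance between square roots of densities, and $\phi$ for the standard normal density. Convexity gives $\mathsf H^2(P_t,\tilde P)\le t^2/(4v^2)$. Further,
$$\mathsf H^2(\tilde P,P_0)\le\chi^2(\tilde P,P_0)\le C\pi^2v\int\{\phi(y-t)-\phi(y)\}^2e^{y^2/(2v^2)}\,dy\le C\pi^2v\min(t^2,1).$$
The last step uses $y^2/(2v^2)\le(y-x)^2/4+1$ for $0\le x\le t$. For $t\le1$ it also uses $\{\phi(y-t)-\phi(y)\}^2\le t\int_0^t\phi'(y-x)^2dx$.

For a small absolute constant $\gamma$, choose $t=\gamma f$ and $v=\max(2,\sqrt{\gamma d}\,f)$. We have $f\min(f^2,1)=\sqrt d/m^2$ and $m^2f^2\le d$. Hence
$$d\,\mathsf H^2(P_t,P_0)\le C\Big\{\gamma+\frac{m^2}d\big(2+\sqrt{\gamma d}\,f\big)\min(\gamma^2f^2,1)\Big\}\le C\sqrt\gamma .$$
For small $\gamma$, the total variation distance between $P_t^{\otimes d}$ and $P_0^{\otimes d}$ is therefore at most $1/4$.

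Under either prior, the probability of fewer than $m$ unit scales is at most $e^{-m/4}\le1/8$. Every test thus has worst-case errors over $\mathcal P$ summing to at least $1-1/4-2/8=1/2$. Hence $\rho^*\ge\gamma f$. ∎

### A.6 Proof of Theorem 4.1

For each detectable $k_j$, take its smallest admissible $d_j$. By Theorems 3.1 and 3.2, with probability at least $1-2\alpha$, every significant interval contains a change point and all the intervals $J_j=\{k_j-d_j+1,\dots,k_j+d_j-1\}$ are significant. The reported intervals are disjoint, which gives the first claim.

Each $J_j$ is either reported or deleted by a reported interval that is no longer than $J_j$ and meets it. In both cases some reported interval has fewer than $2d_j$ elements, all at distance less than $3d_j$ from $k_j$. It contains a change point, and by the spacing condition that point can only be $k_j$. ∎
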